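\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ri}{ri}
\newcommand{\cX}{\mathcal X}
\newcommand{\cW}{\mathcal W}
\newcommand{\cU}{\mathcal U}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Exact convergence rates of consensus-based parallel ADMM for regression with combined regularizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The consensus-based parallel ADMM of Wu, Zhang and Cui fits twelve convex regression models, formed from four losses and three combined regularizations, and was announced to converge linearly. We determine its worst-case asymptotic rate on every data set. The results cover two-block ADMM with a fixed penalty parameter, under standard rank conditions, for any solvable problem whose objective is a convex piecewise linear-quadratic function plus Euclidean norms of separate blocks. The rate depends on one integer $d$, the singularity degree of the dual solution set. If $d=0$, every run converges linearly. If $d\ge1$, every run has primal-dual error $O(k^{-\alpha})$ with $\alpha=1/(2^{d+1}-2)$, and this order is attained from an open set of initial points. When the minimizer is unique, the sharp worst-case order for the coefficients is $k^{-1/2-\alpha}$. We also find the largest degree of each model. With $M$ machines and $J$ groups, it is $J-1$ for the quantile sparse group lasso, and it is $M$ for the elastic-net with the square root loss taken machine by machine. Linear convergence holds for almost every data set at fixed tuning parameters. It can fail in six of the twelve models, including the least squares sparse group lasso at the first point of its regularization path.
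\end{abstract}

\section{Introduction}
When the observations of a regression problem are spread over several machines, each iteration of a solver costs a round of communication. The convergence rate then decides how much accuracy one can afford. Suppose that machine $m$ holds the rows $(X_m,y_m)$ of $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$, and consider
\begin{equation}\label{model}
\min_{\beta\in\mathbb R^p}\ \sum_{m=1}^M\mathcal L(y_m-X_m\beta)+\lambda_1\|\beta\|_1+P_{\lambda_2}(G\beta).
\end{equation}
Here $\mathcal L$ is the least squares, Huber, quantile or square root loss. The last two terms form an elastic-net, a sparse fused lasso or a sparse group lasso.

The alternating direction method of multipliers (ADMM) with consensus constraints is a standard solver for distributed regression \citep{Boyd,YLW}. \citet{WZC} designed a version, CPADMM, that treats all twelve models in \eqref{model} with closed-form steps. They describe its rate as linear. Their theorem, however, is an $O(1/k)$ bound on the squared length of the $k$-th step. Such a bound does not give geometric decay, nor any rate for the distance to a solution. They also observe that the algorithm slows down as $M$ grows, an effect that the method of \citet{WJZ} is designed to avoid.

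This leaves two questions. On which problems does the algorithm converge linearly? How fast is it on the others? We answer both, for a class of problems that contains \eqref{model}. There are three main results.
\begin{enumerate}
\item \emph{A criterion.} Each problem has a degree $d\in\{0,1,2,\dots\}$, which does not depend on the ADMM penalty parameter. The algorithm converges linearly from every initial point if and only if $d=0$.
\item \emph{The exact rate on each problem.} If $d\ge1$, the primal-dual error is $O(k^{-1/(2^{d+1}-2)})$ from every initial point. On every such problem, an open set of initial points attains this order. Thus the only possible worst-case rates are linear, $k^{-1/2}$, $k^{-1/6}$, $k^{-1/14}$, and so on.
\item \emph{The worst case of each model.} Table \ref{tab} gives the largest degree of each of the twelve models. For the square root loss, the worst-case exponent decays exponentially in the number of machines. At fixed tuning parameters, the data sets of positive degree form a null set.
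\end{enumerate}

Section \ref{s2} reviews the models and earlier rates. Section \ref{s3} states the algorithm, and Section \ref{s4} defines the degree. The theorems are in Section \ref{s5}, and Section \ref{s6} concludes. Proofs are in the Appendix.

\textbf{Notations}: $\|\cdot\|$ and $\dist$ are Euclidean, $\ri$ is the relative interior, and $f^*$ is the convex conjugate of $f$. We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of the iteration number. The constants $C,c>0$ may change from line to line. A function is piecewise linear-quadratic (PLQ) if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two.

\section{Preliminaries and Literature Review}\label{s2}
\subsection{Losses and combined regularizations}
Throughout, $\lambda_1,\lambda_2>0$. The three regularizations are the following.
\begin{itemize}
\item Elastic-net: $G=I$ and $P_{\lambda_2}(b)=\lambda_2\|b\|^2$.
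\item Sparse fused lasso: $G$ is the first difference matrix and $P_{\lambda_2}(b)=\lambda_2\|b\|_1$.
\item Sparse group lasso: $G=I$ and $P_{\lambda_2}(b)=\lambda_2\sum_{g=1}^J\|b_g\|$, with $J$ disjoint groups.
\end{itemize}
The least squares, Huber and quantile losses have the form $\mathcal L(r)=n^{-1}\sum_iL(r_i)$ with $L$ convex and PLQ. For the quantile loss, $L(r)=r(\tau-1_{r<0})$ with $0<\tau<1$. The square root loss is $\mathcal L(r)=\|r\|/\sqrt{2n}$. CPADMM applies it to each machine separately, so \eqref{model} then contains a sum of $M$ norms. We analyze this problem, and return to the pooled norm in Remark \ref{pool}.

\subsection{Existing convergence rates}
For general convex problems, \citet{HY12,HY15} proved $O(1/k)$ bounds for the ergodic gap and for the squared step. \citet{Chen} give lower bounds for the optimality residual, on instances that depend on the iteration horizon. Linear convergence is known for PLQ problems \citep{YH}, which covers six of the twelve models. It is also known under an error bound for the optimality system \citep{HSZ}, and such bounds have been verified for several regression models by \citet{YZZ}. Local linear convergence under nondegeneracy conditions is studied by \citet{LFP} and, for semidefinite programs, by \citet{KJY}. All these conditions are sufficient ones. For the quantile sparse group lasso, \citet{Kou} prove global convergence of a dual ADMM.

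Degenerate convex systems satisfy H\"older error bounds with exponent $2^{-d}$, where $d$ counts the steps of facial reduction \citep{BW}. This was shown by \citet{WP} for convex quadratic inequalities and by \citet{Sturm} for matrix inequalities. H\"older bounds give polynomial upper bounds for averaged iterations \citep{BLT}. The closest result to ours is that of \citet{DLW}, who obtained the upper bound $O(k^{-1/(2^{d+1}-2)})$ for alternating projections in semidefinite feasibility.

Rates for alternating projections do not simply transfer to ADMM. The Douglas--Rachford method, which underlies ADMM, can converge linearly on tangent sets where alternating projections are sublinear \citep{BDNP}. We know of no earlier result that matches upper and lower rates for ADMM on every problem of the class considered here.

\subsection{Polyhedral error bounds}
We use three published facts.
\begin{itemize}
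\item[(F1)] If finitely many polyhedra intersect, the distance to their intersection is at most a constant times the sum of the distances to them \citep{Hoffman}.
\item[(F2)] If $h$ is proper, convex and PLQ, so is $h^*$. Each set $\partial h(x)$ is a polyhedron, and the graph of $\partial h$ is a finite union of polyhedra \citep[10.21, 11.14, 12.30]{RW}.
\item[(F3)] Let the graph of a set-valued map $R$ be a finite union of polyhedra, with $R^{-1}(0)\ne\emptyset$. Then $\dist(w,R^{-1}(0))\le C\dist(0,R(w))$ whenever the last distance is small enough \citep{Robinson}.
\end{itemize}

\section{Parallel ADMM algorithm}\label{s3}
\subsection{The consensus formulation}
CPADMM works with the following form of \eqref{model}:
\begin{equation}\label{cons}
\min\ \sum_{m=1}^M\mathcal L(r_m)+\lambda_1\|\beta\|_1+P_{\lambda_2}(b)
\quad\text{s.t.}\quad X_m\beta_m+r_m=y_m,\ \ \beta_m=\beta,\ \ G\beta=b .
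\end{equation}
The central machine updates $\beta$ and $b$, and machine $m$ updates $r_m$ and $\beta_m$. \citet{WZC} show that this is a two-block method with $v_1=(\beta,r_1,\dots,r_M)$ and $v_2=(\beta_1,\dots,\beta_M,b)$. It is therefore a case of the scheme below.

\subsection{A unified two-block form}
Let $x=(v_1,v_2)$ and $E=[A\ B]$. For closed proper convex $\theta_1,\theta_2$, consider
\begin{equation}\label{prob}
\min\ f(x)=\theta_1(v_1)+\theta_2(v_2)\quad\text{s.t.}\quad Ex=\bar y .
\end{equation}
Given $\mu>0$ and $S\succeq0$, the iteration is
\begin{equation}\label{admm}
\begin{aligned}
v_1^{k+1}&=\arg\min_{v_1}\ \theta_1(v_1)+\tfrac\mu2\|Av_1+Bv_2^k-\bar y-z^k/\mu\|^2+\tfrac12\|v_1-v_1^k\|_S^2,\\
v_2^{k+1}&=\arg\min_{v_2}\ \theta_2(v_2)+\tfrac\mu2\|Av_1^{k+1}+Bv_2-\bar y-z^k/\mu\|^2,\\
z^{k+1}&=z^k-\mu(Ex^{k+1}-\bar y),
\end{aligned}
\end{equation}
where $\|v\|_S^2=v^\top Sv$. We write $w^k=(x^k,z^k)$ and make two assumptions.
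\begin{itemize}
\item[(A1)] The coordinates of $x$ split into blocks $x_0,x_1,\dots,x_q$ such that
\[
f(x)=h(x_0)+\sum_{j=1}^q\omega_j\|x_j\|,
\]
where $\omega_j>0$ and $h$ is proper, convex and PLQ.
\item[(A2)] The matrices $S+A^\top A$, $B^\top B$ and $EE^\top$ are positive definite. The solution set
$\cW=\{(x,z):Ex=\bar y,\ E^\top z\in\partial f(x)\}$ is nonempty.
\end{itemize}
Both hold for \eqref{cons}, with no condition on $X$. The norm blocks are the groups $b_g$ of the sparse group lasso and the residuals $r_m$ of the square root loss. CPADMM has $S=0$, except for the sparse fused lasso. There $S$ acts on $\beta$ as $\eta I-\mu(MI+G^\top G)$, and we take $\eta\ge\mu(M+4)$ so that $S\succeq0$.

\section{The degree of a regression problem}\label{s4}
\subsection{Definition}
The set $\cW$ is a product $\cX\times\mathcal Z$ of primal and dual solution sets. Put $\cU=E^\top\mathcal Z$, and fix $x^\circ\in\ri\cX$ and $u^\circ\in\ri\cU$. We call a norm block $j$
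\begin{itemize}
\item \emph{active} if $x_j\ne0$ for some $x\in\cX$;
\item \emph{slack} if $\|u_j\|<\omega_j$ for some $u\in\cU$;
\item \emph{critical} if it is neither active nor slack.
\end{itemize}
For $x\in\cX$, each $x_j$ is a nonnegative multiple of $u_j^\circ$, and it is zero if $j$ is slack. Hence $x_j^\circ\ne0$ exactly on active blocks. Likewise $\|u_j^\circ\|<\omega_j$ exactly on slack blocks. On the other blocks $u_j=u_j^\circ$ throughout $\cU$, because a sphere contains no segment.

Let $\cD$ be the set of critical blocks. Starting from the conditions that define $\cU$, drop the ball constraint of each slack block and replace that of each critical block by its tangent half-space. This gives the polyhedron
\[
\Pi_0=\bigl\{u\in\operatorname{range}E^\top:\ u_0\in\partial h(x_0^\circ),\ \ u_j=u_j^\circ\ (j\text{ active}),\ \ \ip{u_j^\circ}{u_j-u_j^\circ}\le0\ (j\in\cD)\bigr\}.
\]
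If one of these half-space constraints is tight on the whole polyhedron, the corresponding ball leaves only one value for $u_j$. We impose that value and repeat:
\begin{equation}\label{red}
\begin{aligned}
\cD_l&=\{j\in\cD:\ \ip{u_j^\circ}{u_j-u_j^\circ}=0\text{ for all }u\in\Pi_{l-1}\},\\
\Pi_l&=\{u\in\Pi_0:\ u_j=u_j^\circ\text{ for all }j\in\cD_l\},\qquad l\ge1 .
\end{aligned}
\end{equation}
The sets $\cD_l$ increase and the sets $\Pi_l$ decrease. The \emph{degree} of the problem is
\[
d=\min\{l\ge0:\ \Pi_{l+1}=\Pi_l\},\qquad\text{so that}\qquad d\le|\cD|\le q .
\]
It does not depend on the choice of $x^\circ$ and $u^\circ$, since $\partial f$ is constant on $\ri\cX$ (Appendix \ref{A1}). The construction is facial reduction for the system that describes $\cU$, in the spirit of \citet{WP}.

\subsection{Sparse group lasso with a smooth loss}\label{sgl}
For \eqref{cons}, let $a$, $s$ and $t$ be the components of $u$ that belong to $r$, $\beta$ and $b$. The components that belong to the $\beta_m$ vanish on $\Pi_0$, and $u\in\operatorname{range}E^\top$ reads
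\begin{equation}\label{dual}
X^\top a=s+G^\top t .
\end{equation}
Take the least squares or Huber loss with the sparse group lasso. Then $a$ is the gradient of the loss, so $v=X^\top a$ is constant on $\Pi_0$. A group that is not active is critical exactly when $\|(|v_g|-\lambda_1)_+\|=\lambda_2$. In that case $t_g^\circ$ is the soft-thresholding of $v_g$. The half-space constraint fixes $t_i$ where $|v_i|>\lambda_1$, and leaves each other $t_i$ free in an interval. Hence $\cD_1=\cD$ and $d\le1$. Moreover,
\begin{equation}\label{crit}
d=1\quad\Longleftrightarrow\quad\text{some critical group contains an index $i$ with }|v_i|\le\lambda_1 .
\end{equation}

This case arises on ordinary data. For least squares, fix $\lambda_1<\|X^\top y/n\|_\infty$ and take the smallest $\lambda_2$ for which $\beta=0$ is optimal. This is where a regularization path usually starts, and a group about to enter the model is critical. If one of its covariates lies below the lasso threshold, then $d=1$.

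\section{Convergence Analysis}\label{s5}
\subsection{The exact rate on each problem}
For $d\ge1$, put
\[
\alpha=\frac1{2^{d+1}-2}.
\]
The constants in the next two theorems may depend on the problem, on $\mu$ and $S$, and on the initial point.

\begin{thm}\label{T1}
Under (A1) and (A2), every run of \eqref{admm} converges to some $w^\infty\in\cW$.
\begin{enumerate}
\item[(i)] If $d=0$, then $\|w^k-w^\infty\|\le C\vartheta^k$ for some $\vartheta<1$.
\item[(ii)] If $d\ge1$, then
\[
\|w^k-w^\infty\|\le Ck^{-\alpha},\qquad \dist\Bigl(\frac1k\sum_{i=k+1}^{2k}x^i,\ \cX\Bigr)\le Ck^{-1/2-\alpha}.
\]
\item[(iii)] If $d\ge1$ and the minimizer is unique, then $\|x^k-x^\infty\|\le Ck^{-1/2-\alpha}$.
\end{enumerate}
\end{thm}

\begin{thm}\label{T2}
Assume (A1), (A2) and $d\ge1$, and let $w^\circ\in\ri\cW$. There is a nonempty open cone $\mathcal K$ such that every run with $w^0-w^\circ\in\mathcal K$ and $\|w^0-w^\circ\|$ small enough satisfies
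\[
\dist(w^k,\cW)\ge ck^{-\alpha}\quad(k\ge1),\qquad
\limsup_{k\to\infty}k^{1/2+\alpha}\dist(x^k,\cX)>0 .
\]
For CPADMM, the second statement also holds for the distance from $\beta^k$ to the minimizers of \eqref{model}.
\end{thm}

\begin{cor}
Under (A1) and (A2), iteration \eqref{admm} converges linearly from every initial point if and only if $d=0$. No fixed choice of $\mu$ or $S$ changes the worst-case exponent.
\end{cor}

\begin{rem}
The slow initial points fill a fixed positive fraction of every small ball around $w^\circ$. On a problem of degree one with a unique minimizer, such as the path example above, the sharp orders are $k^{-1/2}$ for the multipliers and $k^{-1}$ for the coefficients.
\end{rem}

\begin{rem}
The degree is computed in the relative interior of the solution set, whereas a run may converge to its boundary, where further tangencies can appear. Theorem \ref{T1} shows that these do not affect the rate. In particular, part (i) assumes neither strict complementarity nor an error bound at $w^\infty$.
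\end{rem}

\subsection{The rates of the twelve models}
\begin{thm}\label{T3}
Fix $M,J\ge1$, $\lambda_1,\lambda_2>0$ and the parameter of the loss.
\begin{enumerate}
\item[(i)] The largest degree of \eqref{cons}, over all local sample sizes, dimensions, group sizes and data, is given in Table \ref{tab}. Each positive entry is attained by a problem with a unique minimizer.
\item[(ii)] For any fixed sizes, $d=0$ for Lebesgue almost every $(X,y)$.
\end{enumerate}
\end{thm}

\begin{table}[h]
\centering
\caption{The largest degree with $M$ machines and $J$ groups. An entry $0$ means linear convergence on all data. An entry $d\ge1$ means that the worst-case rate is exactly $k^{-1/(2^{d+1}-2)}$.}\label{tab}
\medskip
\begin{tabular}{lccc}
\toprule
Loss & Elastic-net & Sparse fused lasso & Sparse group lasso\\
\midrule
Least squares & $0$ & $0$ & $1$\\
Huber & $0$ & $0$ & $1$\\
Quantile & $0$ & $0$ & $J-1$\\
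Square root & $M$ & $M-1$ & $M+J-1$\\
\bottomrule
\end{tabular}
\end{table}

\begin{rem}\label{pool}
The square root elastic-net is strongly convex. Yet CPADMM can need order $\epsilon^{-(2^{M+1}-2)}$ rounds to reach primal-dual error $\epsilon$ on it. The dependence on $M$ comes from splitting the norm. One can keep the pooled norm $\|r\|$ at the cost of one more scalar sum over the machines in each round. The loss is then a single block, and the proof of Theorem \ref{T3} bounds the degree by the last row of the table with $M=1$.
\end{rem}

\begin{rem}
Theorems \ref{T1} and \ref{T2} also apply to overlapping groups and isotropic total variation, which only change $G$. They apply as well to each solvable weighted problem in the local linear approximation used for scad and mcp. They make no claim about the outer loop of that method.
\end{rem}

\section{Conclusion and further research}\label{s6}
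For PLQ functions plus Euclidean norms, one integer determines the worst-case asymptotic rate of ADMM on each problem. For CPADMM, the linear rate announced by \citet{WZC} holds on almost every data set, and Table \ref{tab} gives the exact extent to which it can fail.

Three questions remain. Theorem \ref{T2} concerns an open set of initial points, and does not decide whether a prescribed one, such as zero, is slow. Without a unique minimizer, we have the sharp bound on the coefficients only for averaged iterates. Finally, our constants depend on the data, so the results do not quantify how the linear rate on generic data deteriorates with $M$.

\section*{Appendix}
\appendix
\section{Proofs of Convergence Theorems}
Both the upper and the lower bounds come from one energy identity. We apply it at exact solutions, and also at approximate solutions constructed in Section \ref{A2}. Throughout, $Q=2^d$. For $d\ge1$ we have $\alpha(2Q-2)=1$, and we put $\gamma=Q\alpha=\frac12+\alpha$.

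\subsection{The energy identity}\label{A1}
Define the seminorm $\|w\|_H^2=\|v_1\|_S^2+\mu\|Bv_2\|^2+\|z\|^2/\mu$. By (A2) it is a norm on $\{(x,z):Ex=0\}$. For $k\ge1$, write $\Delta w^k=w^k-w^{k-1}$ and
\begin{align*}
u^k&=\bigl(A^\top(z^k+\mu B\Delta v_2^k)-S\Delta v_1^k,\ B^\top z^k\bigr),\\
\varepsilon_k^2&=\|\Delta v_1^k\|_S^2+\|\Delta z^k+\mu B\Delta v_2^k\|^2/\mu .
\end{align*}
The optimality conditions of \eqref{admm} say that $u^k\in\partial f(x^k)$. The next identity is the computation behind the contraction inequality of \citet{HY12,HY15}. We keep its last term.

\begin{prop}\label{P1}
For $k\ge1$ and every $\tilde w=(\tilde x,\tilde z)$ with $E\tilde x=\bar y$,
\begin{gather}
\|w^{k-1}-\tilde w\|_H^2-\|w^k-\tilde w\|_H^2=\varepsilon_k^2+2\ip{x^k-\tilde x}{u^k-E^\top\tilde z},\label{id}\\
\|w^k-\tilde w\|\lesssim\|w^k-\tilde w\|_H+\|\Delta w^k\|_H .\label{eu}
\end{gather}
The sequence $\|\Delta w^k\|_H$ is nonincreasing. For $k\ge2$,
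\begin{equation}\label{res}
\|Ex^k-\bar y\|+\|u^k-E^\top z^k\|\lesssim\|\Delta w^k\|_H\le\varepsilon_k .
\end{equation}
\end{prop}
\begin{proof}
The multiplier update gives $A(v_1^k-\tilde v_1)=-\Delta z^k/\mu-B(v_2^k-\tilde v_2)$. With (A2) this proves \eqref{eu}. It also gives
\[
\ip{x^k-\tilde x}{u^k-E^\top\tilde z}=-\ip{\Delta w^k}{w^k-\tilde w}_H-\ip{\Delta z^k}{B\Delta v_2^k}.
\]
Since $\varepsilon_k^2=\|\Delta w^k\|_H^2+2\ip{\Delta z^k}{B\Delta v_2^k}$, expanding the square yields \eqref{id}. For $k\ge2$, monotonicity of $\partial\theta_2$ gives $\ip{\Delta z^k}{B\Delta v_2^k}\ge0$, and \eqref{res} follows.

The proof of \eqref{id} used only linear relations among $x^k,u^k,z^k$. Consecutive differences satisfy the same relations with $\bar y=0$. Applying \eqref{id} to them with $\tilde w=0$ gives
$\|\Delta w^k\|_H^2-\|\Delta w^{k+1}\|_H^2\ge2\ip{x^{k+1}-x^k}{u^{k+1}-u^k}\ge0$.
\end{proof}

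For $w^*\in\cW$, put $g_k(w^*)=\ip{x^k-x^*}{u^k-E^\top z^*}\ge0$. By \eqref{id}, $\|w^k-w^*\|_H$ is nonincreasing and $\varepsilon_k\to0$. By \eqref{eu} and \eqref{res}, the iterates are bounded and their cluster points lie in $\cW$. Hence $w^k\to w^\infty\in\cW$. Let $u^\infty=E^\top z^\infty$ and $\delta_k=\min_{w^*\in\cW}\|w^k-w^*\|_H$. Then $\delta_k$ is nonincreasing, and
\begin{equation}\label{lim}
\|w^k-w^\infty\|_H\le2\delta_k,\qquad \|w^k-w^\infty\|+\|u^k-u^\infty\|\lesssim\delta_{k-1}.
\end{equation}

Let $\Gamma(x,u)=f(x)+f^*(u)-\ip xu$. This is nonnegative, and it vanishes exactly when $u\in\partial f(x)$. If $u\in\partial f(x)$ and $\tilde u\in\partial f(\tilde x)$, then
\begin{equation}\label{gap}
\ip{x-\tilde x}{u-\tilde u}=\Gamma(x,\tilde u)+\Gamma(\tilde x,u).
\end{equation}
Since $f$ is constant on $\cX$, the function $\Gamma(\cdot,u)$ is affine there. If it vanishes at a point of $\ri\cX$, it vanishes on all of $\cX$. So $\partial f$ equals one set $\cC$ throughout $\ri\cX$, and
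\begin{equation}\label{C}
\cC\subseteq\partial f(x)\ \ (x\in\cX),\qquad \cC\perp\cX-\cX,\qquad \cU=\cC\cap\operatorname{range}E^\top .
\end{equation}
We measure errors by
\[
\nu(z)=\dist(E^\top z,\cC),\qquad \eta_k=\dist(x^k,\cX)+\nu(z^k).
\]

\begin{prop}\label{P2}
Fix $\bar u\in\partial f(\bar x)$. The set $\partial f^*(\bar u)$ is a polyhedron, and on bounded sets
\begin{equation}\label{qg}
\Gamma(x,\bar u)\gtrsim\dist(x,\partial f^*(\bar u))^2,\qquad \Gamma(\bar x,u)\gtrsim\dist(u,\partial f(\bar x))^2 .
\end{equation}
These bounds hold block by block. Consequently $\cX$ is a polyhedron, and for fixed $w^*\in\cW$ with $x^*\in\ri\cX$,
\begin{equation}\label{eta}
\eta_k^2\lesssim\varepsilon_k^2+g_k(w^*)\qquad(k\ge2).
\end{equation}
\end{prop}
\begin{proof}
Let $\phi$ be convex and PLQ with minimum $0$, and let $x'$ be the proximal point of $x$. Then $x-x'\in\partial\phi(x')$ and $\phi(x)\ge\|x-x'\|^2$. By (F3), $\phi(x)\gtrsim\dist(x,\arg\min\phi)^2$ on bounded sets. With (F2), this settles block $0$.

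Consider a block $\omega\|\cdot\|$. If $\|\bar u\|<\omega$, then $\partial f^*(\bar u)=\{0\}$ and $\Gamma(x,\bar u)\gtrsim\|x\|$. If $\|\bar u\|=\omega$, then $\partial f^*(\bar u)$ is the ray through $\bar u$, and for $x\ne0$,
\begin{equation}\label{norm}
\Gamma(x,\bar u)=\frac{\|x\|}{2\omega}\Bigl\|\frac{\omega x}{\|x\|}-\bar u\Bigr\|^2\ge\frac{\omega}{2\|x\|}\dist(x,\mathbb R_+\bar u)^2 .
\end{equation}
For the second bound we may assume $\|u\|\le\omega$. It is trivial if $\bar x=0$. Otherwise $\Gamma(\bar x,u)\ge\|\bar x\|\|u-\bar u\|^2/(2\omega)$.

Finally, $\cX=\partial f^*(E^\top z^*)\cap\{x:Ex=\bar y\}$. So \eqref{eta} follows from (F1), \eqref{res}, \eqref{gap} and \eqref{qg}.
\end{proof}

\subsection{Approximate dual solutions}\label{A2}
Let $\chi_l(u)=\max_{j\in\cD_l}\|u_j-u_j^\circ\|$, with value $0$ if $\cD_l$ is empty. Part (a) below is a H\"older bound of the type proved by \citet{WP}. Parts (b) and (c) run the reduction backwards.

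\begin{prop}\label{P3}
Let $z$ range over a bounded set, with $\nu=\nu(z)$ small enough, and let $u=E^\top z$.
\begin{enumerate}
\item[(a)] $\chi_l(u)\lesssim\nu^{2^{-l}}$ for $1\le l\le d$, and $\dist(z,\mathcal Z)\lesssim\nu^{1/Q}$.
\item[(b)] For $1\le l\le d$ there is $\tilde z$ with
$\|\tilde z-z\|\lesssim\nu^{2^{1-l}}$ and $\nu(\tilde z)\lesssim\chi_l(u)^{2^l}+\nu^2$.
\item[(c)] Let $d\ge1$ and $u^\circ=E^\top z^\circ$. There is $\zeta$ with $\chi_d(u^\circ+E^\top\zeta)>0$, and for small $t>0$ there are points $\tilde z(t)=z^\circ+t\zeta+O(t^2)$ with $\nu(\tilde z(t))\lesssim t^Q$.
\end{enumerate}
\end{prop}
\begin{proof}
Since $E^\top$ is injective, we can work with $u$ in place of $z$. By (F1), $\dist(u,\Pi_0)\lesssim\nu$. Suppose that $\dist(u,\Pi_{l-1})\lesssim\nu^{2^{1-l}}$. For $j\in\cD_l$,
\[
\|u_j-u_j^\circ\|^2=\|u_j\|^2-\omega_j^2-2\ip{u_j^\circ}{u_j-u_j^\circ}\lesssim\nu+\nu^{2^{1-l}} .
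\]
By (F1) and induction,
\begin{equation}\label{lev}
\chi_l(u)+\dist(u,\Pi_l)\lesssim\nu^{2^{-l}} .
\end{equation}

For $v\in\Pi_0$, call $\max_{j\ge1}(\|v_j\|-\omega_j)_+$ the \emph{excess} of $v$. Up to a constant, it bounds $\dist(v,\cC)$. For each $l\ge0$ there is $o^l\in\Pi_l$ with $\|o_j^l\|<\omega_j$ for all non-active $j\notin\cD_{l+1}$. To find it, average points of $\Pi_l$ that satisfy the relevant half-space constraints strictly, and move a short way from $u^\circ$ toward this average.

Let $v\in\Pi_l$ be bounded, with excess at most a small number $t$. For a suitable fixed $C$, put
\begin{equation}\label{mix}
v'=v+Ct\,(o^l-v)\in\Pi_l .
\end{equation}
Then $\|v'_j\|\le\omega_j$ for $j\notin\cD_{l+1}$. For $j\in\cD_{l+1}$, definition \eqref{red} gives $\|v_j'\|^2=\omega_j^2+\|v_j'-u_j^\circ\|^2$. Thus $\|v'-v\|\lesssim t$, and $v'$ has excess $\lesssim(\chi_{l+1}(v)+t)^2$.

In particular, a point of $\Pi_{l+1}$ with excess $t$ is within $O(t)$ of a point of $\Pi_l$ with excess $O(t^2)$. Repeating this step shows that
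\begin{equation}\label{back}
\begin{gathered}
\text{a point of $\Pi_{l}$ with excess at most $t$ is within $O(t)$}\\
\text{of a point of $\Pi_0$ with excess $O(t^{2^l})$.}
\end{gathered}
\end{equation}

(a) By \eqref{lev}, the projection of $u$ on $\Pi_d$ has excess $O(\nu^{1/Q})$. Apply \eqref{mix} to it. The result lies in $\Pi_d=\Pi_{d+1}$, so it has no excess and belongs to $\cU$.

(b) Project $u$ on $\Pi_{l-1}$ and apply \eqref{mix} with $t=C\nu^{2^{1-l}}$. The result has excess $O((\chi_l(u)+t)^2)$, which is $O(t)$ by \eqref{lev}. Now use \eqref{back} from $\Pi_{l-1}$, and note that $t^{2^l}\lesssim\nu^2$.

(c) Since $\Pi_{d-1}\ne\Pi_d$, a small perturbation within $\Pi_{d-1}$ ensures $o^{d-1}\notin\Pi_d$. Define $\zeta$ by $E^\top\zeta=o^{d-1}-u^\circ$. The point $u^\circ+tE^\top\zeta\in\Pi_{d-1}$ has excess $O(t^2)$, and \eqref{back} applies.
\end{proof}

We also need an elementary recursion. Let $a_k\ge0$ be bounded, with $a_k+ca_k^P\le a_{k-1}+b$ for $1\le k\le K$. Then
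\begin{equation}\label{rec}
a_K\lesssim K^{-1/(P-1)}+b^{1/P}\quad(P>1),\qquad a_K\lesssim(1+c)^{-K}+b\quad(P=1).
\end{equation}
The case $P=1$ is immediate. For $P>1$, once $a_k\le(2b/c)^{1/P}$, all later terms obey the same bound. Until then $a_k+\frac c2a_k^P\le a_{k-1}$, so $a_k^{1-P}$ increases by at least a fixed amount at each step.

\subsection{Proof of Theorem \ref{T1}}
\paragraph{A potential.}
Inequality \eqref{eta} requires a point of $\ri\cX$, and $x^\infty$ need not be one. Let $T$ be the cone generated by $\cX-x^\infty$. Equip its span with the inner product of $H$, and let $T^+$ be the dual cone in that span. Then $\ri T$ meets $T^+$. Otherwise a nonzero vector would have nonnegative products with $T$ and nonpositive products with $T^+$. It would lie in $T^+$ and have nonpositive squared norm.

Choose $e\in\ri T\cap T^+$, so short that $x^\infty+e\in\ri\cX$ and $x^\infty+2e\in\cX$. This is possible because $\cX$ is a polyhedron. Identify $e$ with $(e,0)$, and put
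\[
V_k=\|w^k-w^\infty-e\|_H^2-\|e\|_H^2=\|w^k-w^\infty\|_H^2-2\ip{w^k-w^\infty}{e}_H .
\]
By \eqref{id}, $V_k$ decreases to $0$. The same holds with $2e$ in place of $e$, which gives $V_k\ge\frac12\|w^k-w^\infty\|_H^2$. Since $e\in T^+$, we have $-\ip{w^k-w^\infty}{e}_H\lesssim\dist(x^k,\cX)$. With \eqref{lim}, \eqref{eta} and Proposition \ref{P3}(a), we obtain for large $k$
\begin{equation}\label{V}
\delta_k^2\lesssim V_k\lesssim\delta_k^2+\dist(x^k,\cX),\qquad V_{k-1}-V_k\gtrsim\eta_k^2,\qquad \delta_k\lesssim\eta_k^{1/Q}.
\end{equation}

\paragraph{Part (ii).}
Here $Q\ge2$, so $V_k\lesssim\eta_k^{2/Q}$ and $V_{k-1}-V_k\gtrsim V_k^Q$. By \eqref{rec}, $V_k\lesssim k^{-2\alpha}$, and the first bound follows from \eqref{lim}. Also $\sum_{i>k}\dist(x^i,\cX)^2\lesssim V_k$. The second bound follows from convexity and the Cauchy--Schwarz inequality.

\paragraph{Part (i).}
Here $Q=1$, and \eqref{V} gives
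\begin{equation}\label{tail}
\sum_{i>k}\delta_i^2\lesssim\delta_k^2+\dist(x^k,\cX).
\end{equation}
To control the last term, we compare the run with a PLQ problem. Define $\hat f$ by keeping $h$ and replacing $\omega_j\|\cdot\|$ with
\begin{enumerate}
\item its second-order Taylor polynomial at $x_j^\infty$, if $x_j^\infty\ne0$;
\item the indicator of $\{0\}$, if $\|u_j^\infty\|<\omega_j$;
\item $\ip{u_j^\infty}{\cdot}$ plus the indicator of $\mathbb R_+u_j^\infty$, otherwise.
\end{enumerate}
Let $\hat\cW=\hat\cX\times\hat{\mathcal Z}$ be the solution set of \eqref{prob} with $\hat f$ in place of $f$. It contains $w^\infty$. The sets $\partial\hat f^*(u^\infty)$ and $\partial f^*(u^\infty)$ agree near $x^\infty$, so $\hat\cX$ and $\cX$ do too.

For large $k$, the pair $(x^k,u^k)$ is within $O(\delta_{k-1}^2)$ of the graph of $\partial\hat f$. We check this block by block, using \eqref{lim}. In case 1 it is Taylor's theorem. In case 2, $x_j^k=0$ eventually. In case 3, the pair lies on the graph if $x_j^k=0$. If $x_j^k\neq0$, replace it by $\|x_j^k\|u_j^\infty/\omega_j$, and project $u_j^k$ on the tangent plane of the sphere at $u_j^\infty$. These changes have sizes $\|x_j^k\|\|u_j^k-u_j^\infty\|/\omega_j$ and $\|u_j^k-u_j^\infty\|^2/(2\omega_j)$.

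Applying (F3) to the map $(x,z)\mapsto(\partial\hat f(x)-E^\top z,\ Ex-\bar y)$ now gives
\begin{equation}\label{hat}
\dist(w^k,\hat\cW)\lesssim\varepsilon_k+\delta_{k-1}^2 .
\end{equation}
Let $\rho_k$ be the $H$-distance from $w^k$ to $\hat\cW$, and let $\hat w\in\hat\cW$ attain $\rho_{k-1}$. By \eqref{eu} and \eqref{res}, $\|x^k-\hat x\|+\|u^k-E^\top\hat z\|\lesssim\rho_{k-1}+\varepsilon_k$. Monotonicity of $\partial\hat f$ therefore gives
\[
\ip{x^k-\hat x}{u^k-E^\top\hat z}\ge-C\delta_{k-1}^2(\rho_{k-1}+\varepsilon_k+\delta_{k-1}^2).
\]
Inserting this in \eqref{id} yields $\rho_k^2+\frac12\varepsilon_k^2\le(\rho_{k-1}+C\delta_{k-1}^2)^2$. Together with \eqref{hat}, this gives constants $\vartheta_0<1$ and $C_1$ such that
\[
\rho_k\le\vartheta_0\rho_{k-1}+C_1\delta_{k-1}^2,\qquad \dist(x^k,\cX)\lesssim\rho_{k-1}+\delta_{k-1}^2 .
\]
Put $\Phi_k=\rho_k+(C_1+1)\sum_{i\ge k}\delta_i^2$. The first inequality gives
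$\Phi_k-\Phi_{k+1}\ge(1-\vartheta_0)\rho_k+\delta_k^2$.
The second, with \eqref{tail} at index $k+1$, gives $\Phi_k\lesssim\rho_k+\delta_k^2$. Hence $\Phi_k$ decays geometrically, and so does $\delta_k$. Part (i) follows from \eqref{lim}.

\paragraph{Part (iii).}
Let $\cX=\{x^*\}$. By part (ii) and the monotonicity of the steps,
\[
\|\Delta w^k\|_H\lesssim k^{-1/2}\delta_{\lfloor k/2\rfloor}\lesssim k^{-\gamma}.
\]
Using \eqref{id} and \eqref{eta} at $w^\infty$, we get the crude bound $\eta_k^2\lesssim\delta_{k-1}\|\Delta w^k\|_H\lesssim k^{-\gamma}$.

We first strengthen \eqref{eta} to
\begin{equation}\label{eta2}
\eta_k^2\lesssim\varepsilon_k^2+\Gamma(x^*,u^k)\qquad\text{for large }k .
\end{equation}
The bound on $\nu(z^k)$ follows from \eqref{qg} and \eqref{res}. To bound $\|x^k-x^*\|$, let $\Gamma_j$ denote the term of $\Gamma$ that belongs to block $j$.
\begin{itemize}
\item By (F2), for large $k$ the segment from $(x_0^*,u_0^\infty)$ to $(x_0^k,u_0^k)$ lies in the graph of $\partial h$. Integrating along it gives $h(x_0^k)-h(x_0^*)=\frac12\ip{u_0^k+u_0^\infty}{x_0^k-x_0^*}$. Hence $\Gamma_0(x^k,u^\infty)=\Gamma_0(x^*,u^k)$.
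\item On active blocks, the equality in \eqref{norm} gives $\Gamma_j(x^k,u^\infty)\lesssim\Gamma_j(x^*,u^k)$.
\item On other blocks, $x_j^*=0$. Either $x_j^k=0$ eventually, or $\|u_j^\infty\|=\omega_j$ and $\dist(x_j^k,\mathbb R_+u_j^\infty)=o(\|x_j^k\|)$.
\end{itemize}
By (F1) and \eqref{qg}, $\|x^k-x^*\|\lesssim\varepsilon_k+\Gamma(x^*,u^k)^{1/2}+o(\|x^k-x^*\|)$. This proves \eqref{eta2}.

Now let $\tilde w=(x^*,\tilde z)$ with $\tilde z$ arbitrary. Comparing $E^\top\tilde z$ with its nearest point in $\cC$ and using \eqref{gap}, we see that the inner product in \eqref{id} is at least $\Gamma(x^*,u^k)-\nu(\tilde z)\eta_k$. Therefore
\begin{equation}\label{quasi}
\|w^k-\tilde w\|_H^2+c\eta_k^2\le\|w^{k-1}-\tilde w\|_H^2+C\nu(\tilde z)^2 .
\end{equation}

We prove $\chi_l(E^\top z^k)\lesssim k^{-\gamma/2^l}$ by downward induction on $l$. For $l=d$ this is part (ii). Assume it for some $l\ge1$. For large $K$, let $D_k$ be the $H$-distance from $w^k$ to the set
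\[
\mathcal A=\{(x^*,z):\ \nu(z)\le C_2K^{-\gamma}\}.
\]
If $C_2$ is large, Proposition \ref{P3}(b) and the crude bound give $D_k\lesssim\eta_k^{2^{1-l}}$ for $k\ge K$. By \eqref{quasi},
\[
D_k^2+cD_k^{2^l}\le D_{k-1}^2+CK^{-2\gamma}\qquad(k>K).
\]
Apply \eqref{rec} with $P=2^{l-1}$. If $P>1$, then $P/(P-1)\ge Q/(Q-1)=2\gamma$, so the term $b^{1/P}$ dominates. In all cases $D_k\lesssim K^{-\gamma/2^{l-1}}$ for $k\in\{2K,2K+1\}$.

If $l\ge2$, apply Proposition \ref{P3}(a) to the nearest point of $\mathcal A$. This gives the claim for $l-1$. If $l=1$, then \eqref{eu} gives $\|x^k-x^*\|\lesssim D_k+\|\Delta w^k\|_H\lesssim k^{-\gamma}$. \qed

\subsection{Proof of Theorem \ref{T2}}
The idea is that a run stays near an accurate approximate solution for a long time. During that time it comes close to another one, which is equally accurate relative to the new distance from $\cW$. Until the last two steps, constants are uniform over runs that start near $w^\circ$.

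\paragraph{Two estimates.}
The function $g_i$ is nonnegative on $\cW$, and it is affine there because $\ip{x^*}{E^\top z^*}=\ip{\bar y}{z^*}$. Let $w^*$ attain $\delta_k$. If $w^0$ is near $w^\circ$, so is $w^*$. Then $2w^*-w^\circ\in\cW$, and hence $g_i(w^*)\ge g_i(w^\circ)/2$. Summing \eqref{id} and using \eqref{eta} at $w^\circ$ gives
\begin{equation}\label{sum}
\sum_{i>k}\eta_i^2\lesssim\delta_k^2\qquad(k\ge0).
\end{equation}
The term $i=1$ is bounded directly by \eqref{eu}.

Next, let $\tilde w=(\tilde x,\tilde z)$ with $\tilde x\in\cX$, and let $\tilde u\in\cC$ be nearest to $E^\top\tilde z$. By \eqref{C}, $\ip{x^i-\tilde x}{u^i-\tilde u}\ge0$, and $E^\top\tilde z-\tilde u$ is orthogonal to $\cX-\cX$. Let $\bar x$ be the average of $x^{k+1},\dots,x^{k+N}$. Summing \eqref{id} and then using \eqref{sum} gives
\begin{equation}\label{drift}
\|w^{k+N}-\tilde w\|_H^2-\|w^k-\tilde w\|_H^2\le2N\nu(\tilde z)\dist(\bar x,\cX)\le C_3\sqrt N\,\nu(\tilde z)\,\delta_k .
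\end{equation}

\paragraph{Good indices.}
Call $k$ \emph{good} if $\delta_k>0$ and some $\tilde w$ with $\tilde x\in\cX$ satisfies
\[
\|w^k-\tilde w\|_H\le\delta_k/8,\qquad \nu(\tilde z)\le C_0\delta_k^Q .
\]
Here $C_0$ is a large constant. Since $\chi_d$ vanishes on $\cU$, we have $\chi_d(E^\top z^k)\lesssim\delta_k$. So Proposition \ref{P3}(b) with $l=d$ provides, for every $k$, a point $\tilde w$ with $\tilde x\in\cX$ and
\begin{equation}\label{new}
\|w^k-\tilde w\|_H\le C_4\eta_k^{2/Q},\qquad\nu(\tilde z)\le C_4(\delta_k^Q+\eta_k^2).
\end{equation}

Take $\zeta$ from Proposition \ref{P3}(c). Let $\mathcal K$ consist of the vectors $t((0,\zeta)+\psi)$ with $t>0$ and $\|\psi\|<\psi_0$. For small $\psi_0$, a run started at $w^\circ$ plus such a vector has $\delta_0\ge ct$, with $c$ independent of $\psi_0$. Also $\|w^0-(x^\circ,\tilde z(t))\|_H\lesssim t(\psi_0+t)$. So the index $0$ is good if $\psi_0$ and $t$ are small and $C_0$ is large. Fix such a $C_0\ge2C_4$.

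\paragraph{One good index produces the next.}
Let $k$ be good, and put $\delta=\delta_k$ and $K=\lfloor c_0\delta^{2-2Q}\rfloor$, where $C_3C_0\sqrt{c_0}=3/64$. By \eqref{drift}, $\|w^{k+N}-\tilde w\|_H\le\delta/4$ for $N\le K$. Therefore
\[
\delta_{k+N}\ge\delta-\delta/8-\delta/4>\delta/2\qquad(N\le K).
\]
By \eqref{sum}, some $k'\in(k+K/2,k+K]$ has $\eta_{k'}\le C_5\delta^Q$. We may take $\delta_0$ so small that, for all $\delta\le\delta_0$,
\[
K\ge2,\qquad C_4C_5^{2/Q}\delta^2\le\delta/16,\qquad C_5^2\delta^{2Q}\le(\delta/2)^Q .
\]
Then \eqref{new} shows that $k'$ is good, with the same constant $C_0$.

\paragraph{The primal-dual error.}
We obtain good indices $0=k_0<k_1<\cdots$ with $k_{i+1}\gtrsim\delta_{k_i}^{2-2Q}$ and $\delta_{k_{i+1}}\ge\delta_{k_i}/2$. For $k_{i+1}\le k\le k_{i+2}$, this gives $\delta_k\ge\delta_{k_i}/4\gtrsim k^{-\alpha}$. For $k\le k_1$ we have $\delta_k\ge\delta_0/2$. This proves the first statement.

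\paragraph{The coefficients.}
By Theorem \ref{T1}, $\delta_k$ has exact order $k^{-\alpha}$. So there is an integer $\Lambda\ge2$ with $\delta_{\Lambda k}\le\delta_k/2$ for all $k\ge1$. For a good $k\ge1$, it follows that $\|w^{\Lambda k}-\tilde w\|_H\ge3\delta_k/8$. The first inequality in \eqref{drift}, with $N=(\Lambda-1)k$, now gives
\[
\dist(\bar x,\cX)\gtrsim\delta_k^{2-Q}/k\gtrsim k^{-\gamma}.
\]
By convexity, $\dist(x^i,\cX)\gtrsim i^{-\gamma}$ for some $i\in(k,\Lambda k]$.

Finally, $E\bar x-\bar y=(z^k-z^{\Lambda k})/(\mu N)=O(k^{-1-\alpha})$. In \eqref{cons}, $\bar x$ is therefore within $o(k^{-\gamma})$ of the feasible point determined by its component $\bar\beta$. Hence $\bar\beta$ is at distance $\gtrsim k^{-\gamma}$ from the minimizers of \eqref{model}. By convexity, so is some $\beta^i$ with $k<i\le\Lambda k$. \qed

\section{Proof of Theorem \ref{T3}}
\subsection{Upper bounds on the degree}
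The bound $d\le q$ gives the six entries $0$ and the entry $M$. Section \ref{sgl} gives the two entries $1$. In the other three models, $h$ is finite and piecewise linear, and the entry is $q-1$. If some block is active, then $d\le|\cD|\le q-1$.

Suppose that no block is active. We show that $\cD_1=\emptyset$, so that $d=0$. If $j\in\cD_1$, then $u^\circ$ minimizes $\ip{u_j^\circ}{u_j}$ over $\Pi_0$. Linear programming duality gives $e\in\ker E$ such that
\begin{itemize}
\item $e_0$ is normal to $\partial h(x_0^\circ)$ at $u_0^\circ$;
\item $e_i=c_iu_i^\circ$ with $c_i\ge0$ on critical blocks, and $c_j\ge1$;
\item $e_i=0$ on slack blocks.
\end{itemize}
Since $h$ is piecewise linear, $f(x^\circ+te)=f(x^\circ)+t\ip{u^\circ}e=f(x^\circ)$ for small $t>0$. So block $j$ is active, a contradiction.

\subsection{Data that attain the bounds}
We use the notation of \eqref{dual}. We name the coordinates of $a$, and specify a column $X_{\cdot i}$ by the linear form $a\mapsto X_{\cdot i}^\top a$. The examples with growing degree embed the classical chain of quadratic inequalities from the theory of error bounds \citep{WP,Sturm}. For the square root loss, $\omega=1/\sqrt{2n}$.

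\paragraph{Least squares or Huber loss, sparse group lasso.}
Let $y=(y_1,0,\dots,0)$, with $y_1>0$ inside the quadratic range of the loss, and let $a_1=L'(y_1)/n$. Let $X_{11}=(\lambda_1+\lambda_2)/a_1$ be the only nonzero entry of $X$, and give the first group two covariates. Then $\beta=0$ is the unique minimizer, and $d=1$ by \eqref{crit}.

\paragraph{Square root loss, elastic-net.}
Give machine $m$ two observations, with dual coordinates $(a_m,\xi_m)$. Put $\xi_0=0$ and $\ell_m=a_m-\xi_{m-1}$. Take the $M$ columns $(\lambda_1+2\lambda_2)\ell_m/\omega$, and let $y=X\beta^\circ$ with $\beta^\circ=(1,\dots,1)$. The choice $(a_m,\xi_m)=(\omega,0)$ shows that $\beta^\circ$ is optimal. It is unique by strong convexity.

The dual solutions satisfy $\ell_m=\omega$ and $a_m^2+\xi_m^2\le\omega^2$. These force $\xi_1=\dots=\xi_M=0$ in turn, so all machines are critical. On $\Pi_0$, the half-space constraint of machine $m$ is $\xi_{m-1}\le0$. Hence $\cD_l=\{1,\dots,l\}$, and $\Pi_l$ is the part of $\Pi_0$ on which $\xi_1=\dots=\xi_l=0$. Thus $d=M$.

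\paragraph{Square root loss, sparse fused lasso.}
Let $M\ge2$, and use the same coordinates. Index the covariates by $m=2,\dots,M$, and let $\beta^\circ=(1,-1,1,\dots)$. The penalty is differentiable at $\beta^\circ$, with partial derivatives $\kappa_m\ne0$. Take the columns $\kappa_m\ell_m/\omega$. Choose $y$ so that the residual of $\beta^\circ$ is $(1,0)$ on machine $1$ and zero elsewhere.

The same dual point shows that $\beta^\circ$ is optimal. At any minimizer, every $r_m$ is then a multiple of $(1,0)$, which forces $\beta=\beta^\circ$. Machine $1$ is active, so $\xi_1=0$ on $\Pi_0$. The remaining machines form a chain as before, and $d=M-1$.

\paragraph{Square root loss, sparse group lasso.}
Machine $m$ holds the coordinates $a_m$ and $\xi_{J+m}$, and machine $M$ also holds $\xi_1,\dots,\xi_J$. Put $\ell_m=a_m-\xi_{J+m-1}$. The columns are
\begin{align*}
&\text{group }1: &&\kappa_1(\ell_1-\xi_1),\ \ \kappa_1\ell_1,\ \dots,\ \kappa_1\ell_M, && \kappa_1\omega=\lambda_1+\lambda_2/\sqrt{M+1},\\
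&\text{group }g\ge2: &&\kappa_2\ell_1+\xi_{g-1}+\xi_g,\ \ \kappa_2\ell_1+\xi_{g-1}-\xi_g, && \kappa_2\omega=\lambda_1+\lambda_2/\sqrt2 .
\end{align*}
Let $\beta^\circ$ be $1$ on the first group and $0$ elsewhere, and let $y=X\beta^\circ$. Then $\beta^\circ$ is optimal, with $a_m=\omega$, $\xi=0$, every entry of $s$ equal to $\lambda_1$, and each $t_g$ a positive constant vector of norm $\lambda_2$.

At any minimizer, $\beta-\beta^\circ$ equals a constant $c_g$ on group $g$, and the $\xi$-coordinates of $X(\beta-\beta^\circ)$ vanish. For $J=1$, the coordinate $\xi_1$ gives $c_1=0$. For $J\ge2$, the coordinates $\xi_1,\dots,\xi_J$ give
\begin{equation}\label{uniq}
\kappa_1c_1=2c_2,\qquad c_g=0\ \ (g\ge3),\qquad\kappa_1c_1+\kappa_2\sum_{g\ge2}c_g=0 .
\end{equation}
So all $c_g$ vanish, and the minimizer is unique.

The active group imposes $\ell_m=\omega$ and $\xi_1=0$. For $g\ge2$, we then have
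\[
t_g-t_g^\circ=\xi_{g-1}(1,1)+\xi_g(1,-1)+\sigma_g,\qquad\sigma_g=s_g^\circ-s_g\ge0 .
\]
The half-space constraint of group $g$ is $2\xi_{g-1}+\sigma_{g1}+\sigma_{g2}\le0$. Number machine $m$ as block $J+m$. Its half-space constraint is $\xi_{J+m-1}\le0$.

If $\xi_{i-1}=0$, the constraint of block $i$ is tight, and its ball forces $\xi_i=0$. So blocks $2,\dots,J+M$ are critical. As long as $\xi_{i-1}$ has not been fixed, it can be made negative, and the constraint of block $i$ is then not tight. By induction, $\Pi_l$ is the part of $\Pi_0$ on which $\xi_1=\dots=\xi_{l+1}=0$, for $l\le J+M-1$. Thus $d=M+J-1$.

\paragraph{Quantile loss, sparse group lasso.}
Let $J\ge2$. Use the coordinates $a_1,\xi_1,\dots,\xi_J$, and add zero observations until $n\ge M$. Put $\ell_1=a_1$ and fix $0<\omega<\tau/n$. The first group has the two columns $\kappa_1(\ell_1-\xi_1)$ and $\kappa_1\ell_1$, with $\kappa_1=\kappa_2$. The other groups, $\beta^\circ$ and $y$ are as in the previous example.

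The dual point is interior to the subdifferential $[(\tau-1)/n,\tau/n]^n$ of the loss at zero. So every minimizer has zero residual, which again gives \eqref{uniq} and uniqueness. The chain now consists of groups $2,\dots,J$, and $d=J-1$.

\subsection{Almost every data set has degree zero}
It suffices to show that a given block is critical only on a null set of data. This set is semialgebraic, hence measurable.

For a group $g$, multiply its columns by $\kappa>0$ and keep all other data fixed. Suppose that $g$ is critical at $\kappa_0$. For $\kappa<\kappa_0$, take a solution at $\kappa_0$ and multiply $(s_g,t_g)$ by $\kappa/\kappa_0$. This is a solution at $\kappa$ with $\|t_g\|<\lambda_2$, so $g$ is slack. Hence $g$ is critical for at most one value of $\kappa$.

For a machine $m$ under the square root loss, multiply $(X_m,y_m)$ by $\kappa$. If $m$ is critical at $\kappa_0$ and $\kappa>\kappa_0$, multiplying its part of $a$ by $\kappa_0/\kappa$ shows that it is slack. Again at most one value of $\kappa$ is critical. Fubini's theorem in polar coordinates completes the proof. \qed

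\end{document}
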